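\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\trace}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Broadcast gossip averaging with unequal broadcasting probabilities: worst-case error and rate on directed tori}
\author{Claude}
\date{Autonomous unpublished manuscript}

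\begin{document}
\maketitle

\begin{abstract}
Frasca and Fagnani proved that the Broadcast Gossip Algorithm and its variant with collisions are asymptotically unbiased on the Cayley graphs of $\Z_n^d$ with a fixed generating set $S$, provided all $N=n^d$ nodes broadcast with the same probability. We determine how far this last assumption can be relaxed. Let each probability have a relative error of at most $\eps$, where $\eps$ is below a small constant. For both algorithms and large $n$, the worst-case mean square error has order $(1+\eps^2n)^r/N$. Here $r=0$ if $S$ is symmetric, $r=d-1$ if the elements of $S$ have non-zero sum, and $r=d$ otherwise. The worst-case convergence time, counted in broadcasts per node, has order $n^2$ if $r=0$ and $n^2\exp(\Theta(\eps^2n))$ if $r\ge1$. Thus, for every non-symmetric $S$ with zero sum, an arbitrarily small fixed mismatch, suitably arranged, destroys asymptotic unbiasedness. For $d\ge2$, such a mismatch can make convergence exponentially slow for every non-symmetric $S$.
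\end{abstract}

\section{Introduction}
In broadcast gossip, a node which hears a neighbor moves its own state towards the value it has heard. No reply is sent, so the average of the states changes along the way, and the network agrees on an approximation of the initial average. Frasca and Fagnani~\cite{FF10} studied two such algorithms, one with a single transmitter at each step and one with simultaneous transmitters and collisions. They showed that the error of both tends to zero on growing Abelian Cayley graphs with a fixed generating set, whether or not the set is symmetric. Their nodes all broadcast with the same probability, and they proposed unequal probabilities as a subject for further work.

The question matters because each node times its broadcasts with its own clock. On a symmetric graph the answer is easy: a relative mismatch $\eps$ changes the expected weight of each node in the final value by a factor $1+O(\eps)$. This paper shows that the directed graphs of~\cite{FF10} behave very differently.

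We consider the torus $\Z_n^d$, with $N=n^d$ nodes and a fixed finite generating set $S\subset\Z^d$, and take the worst case over all broadcasting probabilities within a factor $1\pm\eps$ of the nominal one. For both algorithms we prove the following orders of magnitude, uniformly over large $n$ and over $\eps$ below a small constant.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
Generating set & Mean square error & Broadcasts per node to converge\\ \hline
$S=-S$ & $1/N$ & $n^2$\\
$\sum s\ne0$, $d=1$ & $1/N$ & $n^2$\\
$\sum s\ne0$, $d\ge2$ & $1/N+\eps^{2d-2}/n$ & $n^2\exp(\Theta(\eps^2n))$\\
$\sum s=0$, $S\ne-S$ & $1/N+\eps^{2d}$ & $n^2\exp(\Theta(\eps^2n))$
\end{tabular}
\end{center}

The lower bounds show where the theorems of~\cite{FF10} stop. In the last row, a graph of bounded degree has an error bounded away from zero, as the complete graph does, however small the fixed mismatch is. The upper bounds extend those theorems: unbiasedness holds for every $S$ as soon as $\eps\to0$, at any speed. In the last two rows, the nominal orders of error and speed are retained exactly when $\eps=O(n^{-1/2})$.

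The mechanism is a second-order one. The expected weights of the nodes form the invariant vector of a random walk. If the broadcasting probabilities oscillate in space with amplitude $\eps$, the walk acquires an additional velocity of order $\eps^2$. We show that, whenever $S\ne-S$, this velocity can be steered in every direction orthogonal to $\sum s$, so that the walk can be trapped. We then show that no pattern of probabilities does worse, up to constants.

\subsection*{Related works}
The Broadcast Gossip Algorithm is analyzed in~\cite{FZ08,AYSS09}. After~\cite{FF10}, its error was bounded on symmetric graphs in terms of the spectral gap~\cite{FF11}. Frasca and Hendrickx~\cite{FH13} then obtained the order $1/N$ on all balanced graphs of bounded degree, and gave bounds of this order under packet losses and interference~\cite{FH13b}. The main theorem of~\cite{FH13} requires a doubly stochastic expected update matrix, a property which unequal probabilities generally destroy.

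For the related asynchronous DeGroot dynamics, Elboim, Peres and Peretz~\cite{EPP} bound the variance of the limit by the largest entry of the invariant vector. They also show that the consensus time is polynomial on balanced graphs, while it can be exponential on other directed graphs. Our Lemma~\ref{lem:msa} adapts the martingale arguments of~\cite{FH13,EPP}. The new work lies in estimating the invariant vector and the spectrum. Unequal broadcasting probabilities on undirected graphs are explored, mainly numerically, in~\cite{PCL}.

The stability of invariant vectors is studied in~\cite{FD15,CF15} for perturbations confined to a small set of rows, whereas a mismatch affects all rows. The general entrywise bound of~\cite{OC93} allows the invariant vector to change by a factor $\exp(O(\eps N))$. For our perturbations, Lemma~\ref{lem:ratio} reduces this factor to $C\exp(C\eps^2n)$.

Three classical ideas enter the proofs. Transport produced by a small periodic modulation is known in physics as a ratchet effect~\cite{Re02}. We compute it with the correctors of periodic homogenization~\cite{BLP78}. One upper bound combines level sets with an isoperimetric inequality, as is done for elliptic equations~\cite{Ta76}.

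\subsection*{Paper structure}
Section~\ref{sec:alg} defines the algorithms and the worst-case performance measures. Section~\ref{sec:tools} contains the tools, including the construction of the oscillating probabilities. The error is determined in Section~\ref{sec:error} and the rate in Section~\ref{sec:rate}. Section~\ref{sec:concl} lists what remains open.

\subsection*{Notations and preliminaries}
We fix a finite set $S\subset\Z^d\setminus\{0\}$ which generates $\Z^d$ as a group, and put $m=\sum_{s\in S}s$. Sums over $s$ always run over $S$. The node set is $\V=\Z_n^d$, and vectors in $\R^\V$ are treated as functions, multiplied entrywise. A star denotes the transpose, and $\Omega=I-N^{-1}\1\1^*$. For $z\in\Z^d$ let
\[
\nabla_z\phi(u)=\phi(u+z)-\phi(u),\qquad \Delta=\sum_s\nabla_s ,
\]
so that $\nabla_z^*=\nabla_{-z}$. The norm $\|\cdot\|$ without a subscript is the maximum norm, and $\|\nabla\phi\|=\max_s\|\nabla_s\phi\|$.

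The letters $c,C$ denote positive constants which may change from line to line. They depend only on $S$, on the mixing parameter $q$ and, for the algorithm with collisions, on the nominal probability $p$. The same holds for the constants in $O(\cdot)$ and $\Theta(\cdot)$. Throughout, $n\ge n_0$ and $\eps\le\eps_0$, where $n_0$ is a large and $\eps_0>0$ a small constant of the same kind.

\section{Broadcast gossip with unequal probabilities}\label{sec:alg}
Node $u$ can hear the nodes $u+s$, $s\in S$. Up to the isomorphism $u\mapsto-u$, this is the Cayley graph used in~\cite{FF10}, where the side of the torus is odd. We allow any side. Fix $q\in(0,1)$. If $u$ receives from $v$ at time $t$, then
\[
x_u(t+1)=(1-q)x_u(t)+qx_v(t),
\]
and a node which receives nothing keeps its state. The receptions are drawn independently at each time, in one of two ways.
\begin{description}
\item[Broadcast Gossip Algorithm (BGA).] One node is drawn from a probability vector $(p_v)$, and all nodes which can hear it receive. The nominal value of $p_v$ is $p=1/N$.
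\item[Collision Broadcast Gossip Algorithm (CBGA).] Each node $v$ is active with probability $p_v$, independently of the others. Node $u$ receives from $u+s$ if this is the only active node in $u+S_0$, where $S_0=S\cup\{0\}$. The nominal value of $p_v$ is a fixed $p\in(0,1)$.
\end{description}
We say that $(p_v)$ has \emph{mismatch at most $\eps$} if $|p_v/p-1|\le\eps$ for all $v$.

In both cases $x(t+1)=P(t)x(t)$, where the $P(t)$ are i.i.d.\ stochastic matrices with positive diagonal and irreducible mean $\bar P$. By~\cite{FZ08}, these properties imply that $x(t)\to(\rho^*x(0))\1$ almost surely, for a random probability vector $\rho$. Its mean $\bar\rho$ is the invariant probability vector of $\bar P$. The performance measures of~\cite{FF10} are
\[
\trace B=\Exp\|\rho-N^{-1}\1\|_2^2,\qquad
R=\sup_{x(0)}\limsup_{t\to\infty}\big(\Exp\|\Omega x(t)\|_2^2\big)^{1/t}.
\]
The first is the mean square distance between the limit and the initial average, for i.i.d.\ initial states of unit variance. An algorithm is \emph{asymptotically unbiased} if $\trace B\to0$ as $n\to\infty$. We express the rate through the convergence time $\tau=p/(1-R)$, which is measured in broadcasts per node.

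\begin{definition}
For either algorithm, $\beta_n(\eps)$ and $\tau_n(\eps)$ are the suprema of $\trace B$ and of $\tau$ over all $(p_v)$ with mismatch at most $\eps$. Moreover,
\[
r=\begin{cases}0&\text{if } S=-S,\\ d-1&\text{if } m\ne0,\\ d&\text{if } m=0\text{ and } S\neq-S.\end{cases}
\]
\end{definition}

A change of basis of $\Z^d$ induces an automorphism of $\Z_n^d$. Hence we may and do assume that $m=(0,\dots,0,m_d)$ with $m_d\ge0$. In particular, the first $r$ coordinates of $m$ vanish.

\section{Mathematical models and techniques}\label{sec:tools}
We first reduce both algorithms to the same random walk, and record some estimates for its unperturbed version. We then develop one tool for the upper bounds and one for the lower bounds.

\subsection{Mean square analysis}
In both algorithms,
\begin{equation}\label{eq:rec}
\mathbb P[u\text{ receives from }u+s]=p\,a(u)\,w(u+s),\qquad c\le a(u)\le C .
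\end{equation}
For the BGA, $w$ is any positive multiple of $(p_v)$ close to $\1$, and $a=N/\sum_vw(v)$. For the CBGA,
\[
w(v)=\frac{p_v(1-p)}{p(1-p_v)},\qquad a(u)=\frac1{1-p}\prod_{v\in u+S_0}(1-p_v).
\]
A mismatch at most $\eps$ gives weights with $\|w-\1\|\le C\eps$. Conversely, all weights with $\|w-\1\|\le\eps/4$ arise from a mismatch at most $\eps$. Our theorems are unaffected when $\eps$ is multiplied by a constant. In the proofs we therefore work with arbitrary weights
\[
w=\1+f,\qquad \|f\|\le\eps,\qquad\text{and we put}\qquad \delta=\eps^2,\quad \ell=\eps^2n .
\]
We take $\eps>0$, since the upper bounds for $\eps=0$ follow by monotonicity.

By~\eqref{eq:rec}, $\bar P=I+qpG$, where
\[
G=\diag(a)\A,\qquad \A\phi(u)=\sum_sw(u+s)\nabla_s\phi(u).
\]
Let $\nu$ be the probability vector with $\A^*\nu=0$. Since $\bar\rho$ is proportional to $\nu/a$, we have $c\nu\le\bar\rho\le C\nu$. Let $\gamma>0$ be the smallest real part of a non-zero eigenvalue of $-G$.

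We shall also use the symbol
\[
\psi(k)=\sum_s(1-e^{\ii k\cdot s}),\qquad k\in(\R/2\pi\Z)^d .
\]
Since $S$ generates $\Z^d$, we have $\Re\psi(k)=\Theta(|k|^2)$ on $[-\pi,\pi]^d$. For $k\in\frac{2\pi}n\Z^d$, the character $e^{\ii k\cdot u}$ is an eigenvector of $\Delta$ with eigenvalue $-\psi(k)$, and of the form $\sum_s\|\nabla_s\phi\|_2^2$ with eigenvalue $2\Re\psi(k)$.

\begin{lemma}[Reduction to the mean dynamics]\label{lem:msa}
For both algorithms,
\[
c\|\nu\|_2^2-\frac1N\le\trace B\le C\|\nu\|,\qquad
\frac1{2q\gamma}\le\tau\le Cn^2\,\frac{\max\nu}{\min\nu}.
\]
If $w=\1$, then $\trace B\ge q^2/N$ and $\tau\ge cn^2$.
\end{lemma}
\begin{proof}
We have $\trace B=\Exp\|\rho\|_2^2-1/N$, so the first inequality is Jensen's. Jensen's inequality also gives $R\ge|\zeta|^2\ge2\Re\zeta-1$ for every eigenvalue $\zeta\ne1$ of $\bar P$. Hence $1-R\le2qp\gamma$.

For the upper bounds, condition on $x(t)=x$ and let $\xi_{us}$ be the indicator that $u$ receives from $u+s$. For each $u$ at most one of these is non-zero, so
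\[
x_u(t+1)^2=x_u^2+\sum_s\xi_{us}\big[q\nabla_s(x^2)(u)-q(1-q)(\nabla_sx(u))^2\big].
\]
By the invariance of $\bar\rho$,
\begin{equation}\label{eq:diss}
\Exp[\bar\rho^*x(t+1)^2]=\bar\rho^*x^2-q(1-q)\mathcal E(x),\qquad
\mathcal E(x):=\sum_{u,s}\bar\rho_u\,\Exp[\xi_{us}]\,(\nabla_sx(u))^2 .
\end{equation}
The process $\bar\rho^*x(t)$ is a bounded martingale with limit $\rho^*x(0)$. Its increment is $\sum_uZ_u$, where $Z_u=q\bar\rho_u\sum_s\xi_{us}\nabla_sx(u)$. In the BGA at most $|S|$ of the $Z_u$ are non-zero. In the CBGA, $Z_u$ and $Z_v$ are independent unless $u-v\in S_0-S_0$. In both cases
\[
\Var\Big(\sum_uZ_u\Big)\le C\sum_u\Exp Z_u^2\le C\|\bar\rho\|\,\mathcal E(x).
\]
Summing over time and using~\eqref{eq:diss}, we get $\Var(\rho^*x(0))\le C\|\bar\rho\|\,\bar\rho^*x(0)^2$. Let $x(0)$ be the indicator of $v$ and sum over $v$. This gives $\Exp\|\rho\|_2^2\le\|\bar\rho\|_2^2+C\|\bar\rho\|\le C\|\nu\|$.

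Next, $W(x)=\bar\rho^*x^2-(\bar\rho^*x)^2$ lies between $(\min\bar\rho)\|\Omega x\|_2^2$ and $(\max\bar\rho)\|\Omega x\|_2^2$. By~\eqref{eq:diss} and the martingale property, its expected decrease in one step is at least
\[
q(1-q)\mathcal E(x)\ge cp\,n^{-2}(\min\bar\rho)\|\Omega x\|_2^2\ge cp\,n^{-2}\frac{\min\nu}{\max\nu}\,W(x).
\]
This proves the upper bound on $\tau$.

Finally, let $w=\1$. Then $G$ is a multiple of $\Delta$, so $\gamma\le Cn^{-2}$ and the average of the states is a martingale. Start from the indicator of $v$. When the state first changes, either $v$ receives or $v$ is heard, but not both. The average therefore moves by at least $q/N$. By optional stopping, $\Exp(\rho_v-1/N)^2\ge q^2/N^2$ for every $v$.
\end{proof}

\subsection{Abelian Cayley graphs}
The operator $H_t=e^{t\Delta^*}$ is the convolution with the law $h_t$ of $\sum_sN_s s\in\V$, where the $N_s$ are independent Poisson variables of mean $t$. A Poisson law of mean $t$ is at $\ell^1$ distance $O((1+t)^{-1/2})$ from its unit shift. Every $z\in\Z^d$ is a sum of elements of $\pm S$, and $h_t$ is the $j$-fold convolution of $h_{t/j}$. Hence, for fixed $z_1,\dots,z_j$,
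\begin{equation}\label{eq:heat}
\|\nabla_{z_1}\cdots\nabla_{z_j}h_t\|_1\le C(1+t)^{-j/2}.
\end{equation}
The same bound holds for the operator $\nabla_{z_1}\cdots\nabla_{z_j}H_t$ in the maximum norm.

Every function $g$ on $\Z_n$ satisfies $\|g\|\le n^{-1}\|g\|_1+\|\nabla_1g\|_1$. Applying this in each of the first $j$ coordinates and using~\eqref{eq:heat}, we obtain
\begin{equation}\label{eq:sob}
\sum_{u_{j+1},\dots,u_d}\ \max_{u_1,\dots,u_j}h_t(u)\le C\big(t^{-1/2}+n^{-1}\big)^j,\qquad 0\le j\le d .
\end{equation}

\subsection{Perturbation of the invariant vector}
The next lemma expresses in two ways that a perturbation of size $\eps$ has a large-scale effect of size only $\delta=\eps^2$.

\begin{lemma}[Cancellation at first order]\label{lem:cancel}
For all weights with $\|f\|\le\eps$, the following hold.
\begin{enumerate}
\item[(i)] There is $t\ge c\delta^{-2}$ such that $\|\nu\|\le C\|H_t\nu\|$.
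\item[(ii)] There are functions $\mu:\V\to[\frac23,\frac43]$ and $\Gamma_s:\V\to\R$ such that $\A^*\mu=\sum_s\nabla_s\Gamma_s$ and $\|\Gamma_s\|\le C\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\A^*\phi(u)=\sum_s[w(u)\phi(u-s)-w(u+s)\phi(u)]$. Put
\[
J_s\phi=\nabla_{-s}(f\phi)-f\nabla_{-s}\phi,\quad\text{that is,}\quad
J_s\phi(u)=\big(w(u-s)-w(u)\big)\phi(u-s).
\]
Substitution gives
\begin{equation}\label{eq:split}
\A^*\phi=\Delta^*(w\phi)+\sum_s\nabla_sJ_s\phi .
\end{equation}
For $T\ge2$ define
\[
K\phi=-f\phi+\int_0^TH_t\sum_s\nabla_sJ_s\phi\,dt .
\]
Differences commute with $H_t$. By~\eqref{eq:heat} and the first expression for $J_s$,
\begin{align*}
\|K\phi\|&\le C\eps(\log T)\|\phi\|+C\eps\sqrt T\,\|\nabla\phi\|,\\
\|\nabla K\phi\|&\le C\eps\|\phi\|+C\eps(\log T)\|\nabla\phi\| .
\end{align*}
Take $T=(\theta/\eps)^4$ and use the norm $\|\phi\|_\theta=\max\{\|\phi\|,\theta\eps^{-1}\|\nabla\phi\|\}$. In this norm, $K$ has operator norm at most $C(\theta+\eps\log T)$. We fix $\theta>0$ small, and then $\eps_0$, so that this is at most $1/4$.

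(i) Apply $\int_0^TH_t\,dt$ to~\eqref{eq:split} with $\phi=\nu$. The result is $(I-K)\nu=H_T(w\nu)$, so $\|\nu\|\le\frac43\|H_T(w\nu)\|_\theta$. Write $H_T=H_{T/2}H_{T/2}$, and use~\eqref{eq:heat} and $0\le w\nu\le2\nu$. This gives
\[
\|\nu\|\le C\big(1+\theta\eps^{-1}T^{-1/2}\big)\|H_{T/2}\nu\|\le C\|H_{T/2}\nu\| .
\]

(ii) Let $\mu=(I-K)^{-1}\1$. Then $\|\mu-\1\|_\theta\le1/3$, so $\mu$ has the required range and $\|\nabla\mu\|\le C\eps$. By definition,
\[
w\mu=\1+\int_0^TH_t\sum_s\nabla_sJ_s\mu\,dt,\quad\text{whence}\quad
\Delta^*(w\mu)=(H_T-I)\sum_s\nabla_sJ_s\mu .
\]
By~\eqref{eq:split}, $\A^*\mu=\sum_s\nabla_s\Gamma_s$ with $\Gamma_s=H_TJ_s\mu$. Finally, $\|\Gamma_s\|\le CT^{-1/2}\|f\mu\|+\eps\|\nabla\mu\|\le C\delta$.
\end{proof}

\subsection{Drift generated by oscillating weights}
In this subsection $r\ge1$, so that $S\ne-S$. Let $s'\in\Z^r$ consist of the first $r$ coordinates of $s$, and recall that $\sum_ss'=0$. For $k\ne0$ define
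\[
V(k)=\Re\Big[\frac{\overline{\psi(k)}}{\psi(k)}\sum_ss'e^{\ii k\cdot s}\Big]\in\R^r .
\]
We shall see that weights oscillating with frequency $k$ produce a velocity proportional to $V(k)$. The next lemma shows that these velocities are never confined to a half-space.

\begin{lemma}[All directions are available]\label{lem:dir}
For every $\xi\in\R^r\setminus\{0\}$ there is $k\ne0$ with $\xi\cdot V(k)>0$.
\end{lemma}
\begin{proof}
Regard $\xi$ as a vector of $\R^d$, padded with a zero if $r<d$, so that $\xi\cdot m=0$. For $k\neq0$ put
\[
F(k)=\Im\frac1{\psi(k)}=\frac{g(k)}{|\psi(k)|^2},\qquad g(k)=\sum_s\sin(k\cdot s).
\]
The trigonometric polynomial $g$ is non-zero, because $S\ne-S$. Since $\sum_s(\xi\cdot s)e^{\ii k\cdot s}=\ii\,\partial_\xi\psi$, we have
\[
\xi\cdot V=|\psi|^2\,\partial_\xi F .
\]
Suppose, for a contradiction, that $\partial_\xi F\le0$ at every $k\ne0$.

\emph{Case $d\ge2$.} The numbers $\xi\cdot s$ have zero sum and are not all zero. Their maximum $\omega_+$ is thus positive and their minimum $\omega_-$ is negative. Almost every $k$ in the torus has the following three properties, and we fix such a $k$:
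\[
0\notin k+\R\xi,\qquad F(k)\ne0,\qquad \sum_{s:\,\xi\cdot s=\omega_\pm}e^{\ii k\cdot s}\ne0\ \text{ for both signs}.
\]
The function $t\mapsto F(k+t\xi)$ is non-increasing on $\R$. There are times $t_j\to+\infty$ with $t_j\xi\to0$ in the torus, and then $F(k\pm t_j\xi)\to F(k)$. Hence the function is constant, that is,
\[
g(k+t\xi)=F(k)\,|\psi(k+t\xi)|^2\qquad\text{for all }t .
\]
Both sides are exponential sums in $t$. On the right, the frequency $\omega_+-\omega_-$ has a non-zero coefficient. On the left, all frequencies have modulus at most $\max\{\omega_+,-\omega_-\}$. This is a contradiction.

\emph{Case $d=1$.} Now $m=0$, and $F$ is monotone on $(0,2\pi)$ with $F(\pi)=0$. So $g$ does not change sign on $(0,\pi)$. As $g$ is odd, one of the two functions $\pm2g(k)\sin k$ is non-negative everywhere. Call it $\Pi$.

Since $S$ is a set, $g(k)=\sum_{j=1}^Dg_j\sin jk$ with $g_j\in\{0,\pm1\}$ and $g_D\ne0$. Hence $\Pi$ is a cosine polynomial of degree $D+1$, with constant term at most $1$ and leading term $\pm\cos(D+1)k$. Average $\Pi$ over the $D+1$ equally spaced points at which the leading term equals $-1$. The harmonics $1,\dots,D$ cancel, so the average is at most $0$. Each of these points is therefore a zero of $\Pi$, of multiplicity at least two.

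Moreover, $g$ is odd and $g'(0)=m=0$, so $\Pi$ has a zero of multiplicity at least four at $0$. Altogether $\Pi$ has more than $2(D+1)$ zeros on the circle, counted with multiplicity. This is impossible for its degree.
\end{proof}

We can now make each of the first $r$ coordinates of the walk, rescaled by $\delta$, imitate a diffusion with a drift of our choice. Let $\sigma_i=\frac12\sum_ss_i^2>0$.

\begin{proposition}[Prescribing the drift]\label{prop:drift}
Let $r\ge1$. There is a constant $\kappa\in(0,\frac12]$ with the following property. For every $1$-Lipschitz function $b:\R/\ell\Z\to[-\kappa,\kappa]$ there are weights with $\|w-\1\|\le\eps$, and maps $Y_1,\dots,Y_r:\V\to\R/\ell\Z$ with $Y_i(u)=\delta u_i+O(\eps^3)$, such that
\begin{equation}\label{eq:gen}
\Big|\delta^{-2}\A(\phi\circ Y_i)(u)-b(y)\phi'(y)-\sigma_i\phi''(y)\Big|
\le C\eps\max_{1\le j\le3}\ \max_{|y'-y|\le1}|\phi^{(j)}(y')|
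\end{equation}
for all $u\in\V$, $i\le r$ and $\phi\in C^3(\R/\ell\Z)$, where $y=Y_i(u)$.
\end{proposition}
\begin{proof}
\emph{Choice of the frequencies.} By Lemma~\ref{lem:dir} and the compactness of the unit sphere, there are $k_1,\dots,k_J$ such that $\max_j\xi\cdot V(k_j)>0$ for every unit vector $\xi$. This condition is open, so we may assume that the $2J$ points $\pm k_j$ of the torus are distinct. The cone generated by the $V(k_j)$ is all of $\R^r$. Writing $-\sum_jV(k_j)$ as an element of this cone, we find $\lambda\in(0,\infty)^J$ with $\sum_j\lambda_jV(k_j)=0$. We scale $\lambda$ so that $2\sum_j\sqrt{2\lambda_j}\le1$.

Now replace each $k_j$ by a nearest point of $\frac{2\pi}n\Z^d$, and set $k_{-j}=-k_j$. For large $n$, the numbers $\psi(k_j)$, and $\psi(k_j+k_l)$ for $l\ne-j$, are bounded away from zero. The matrix $Q$ with columns $2V(k_1),\dots,2V(k_J)$ has a bounded right inverse $Q^+$, and $Q\lambda\to0$ as $n\to\infty$. Hence, if $\kappa$ is small and $n_0$ is large, then for every $\mathbf b\in[-\kappa,\kappa]^r$ the vector
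\[
\lambda(\mathbf b)=\lambda+Q^+(\mathbf b-Q\lambda)
\]
satisfies $Q\lambda(\mathbf b)=\mathbf b$ and $\lambda_j/2\le\lambda_j(\mathbf b)\le2\lambda_j$. The amplitudes $z_{\pm j}=\sqrt{\lambda_j(\mathbf b)}$ are thus $C$-Lipschitz in $\mathbf b$.

\emph{Constant drift.} Below, $j$ and $l$ range over $\pm1,\dots,\pm J$. Let $E_j(u)=e^{\ii k_j\cdot u}$ and $\alpha_j=\psi(k_j)^{-1}\sum_ss'e^{\ii k_j\cdot s}$. For fixed $\mathbf b$ define
\[
g^{\mathbf b}=\sum_jz_jE_j,\qquad
\Xi_1^{\mathbf b}=\sum_jz_j\alpha_jE_j,\qquad
\Xi_2^{\mathbf b}=\sum_{j,l:\,l\ne-j}z_jz_l\alpha_j\frac{\psi(k_l)-\psi(k_j+k_l)}{\psi(k_j+k_l)}E_jE_l .
\]
These functions are real, bounded, and $C$-Lipschitz in $\mathbf b$, and $\|g^{\mathbf b}\|\le1$. Omitting the superscript, we have
\begin{align*}
\sum_sg(u+s)s'&=-\Delta\Xi_1(u),\\
\sum_sg(u+s)\nabla_s\Xi_1(u)&=\sum_{j,l}z_jz_l\alpha_j\big[\psi(k_l)-\psi(k_j+k_l)\big]E_j(u)E_l(u)
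=\mathbf b-\Delta\Xi_2(u).
\end{align*}
In the last step, the terms with $l=-j$ add up to $2\sum_{j\ge1}z_j^2V(k_j)=\mathbf b$. Together with $\sum_ss'=0$, these identities give
\begin{equation}\label{eq:frozen}
\sum_s\big(1+\eps g(u+s)\big)\big(s'+\eps\nabla_s\Xi_1(u)+\eps^2\nabla_s\Xi_2(u)\big)=\delta\mathbf b+O(\eps^3).
\end{equation}

\emph{Slowly varying drift.} Let $\mathbf b(u)=(b(\delta u_i))_{i\le r}$, and define
\[
w(u)=1+\eps g^{\mathbf b(u)}(u),\qquad
\chi(u)=\eps\,\Xi_1^{\mathbf b(u)}(u)+\eps^2\,\Xi_2^{\mathbf b(u)}(u),\qquad
Y_i(u)=\delta\big(u_i+\chi_i(u)\big).
\]
Since $\mathbf b(u+s)-\mathbf b(u)=O(\eps^2)$, replacing $\mathbf b(u+s)$ by $\mathbf b(u)$ changes $w(u+s)$ and $\chi(u+s)$ by $O(\eps^3)$. The increment of $Y_i$ from $u$ to $u+s$ is $D_s=\delta(s_i+\nabla_s\chi_i(u))=O(\delta)$. By~\eqref{eq:frozen},
\[
\sum_sw(u+s)D_s=\delta^2\big(b(y)+O(\eps)\big),\qquad
\sum_sw(u+s)D_s^2=\delta^2\big(2\sigma_i+O(\eps)\big).
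\]
Taylor's formula now yields~\eqref{eq:gen}.
\end{proof}

\section{Asymptotical error}\label{sec:error}
By Lemma~\ref{lem:msa}, the error is governed by the concentration of $\nu$. We bound this concentration for all weights, and then construct weights which attain the bound.

\begin{lemma}[Largest entry]\label{lem:max}
For all weights with $\|w-\1\|\le\eps$, we have $\|\nu\|\le C(1+\ell)^r/N$.
\end{lemma}
\begin{proof}
If $S=-S$, detailed balance shows that $\nu$ is proportional to $w$. If $r=d$, then Lemma~\ref{lem:cancel}(i) and~\eqref{eq:sob} with $j=d$ give $\|\nu\|\le C(\delta+n^{-1})^d$.

Let now $m\ne0$, so that $m_d\ge1$. We claim that
\begin{equation}\label{eq:slab}
\nu\{u:u_d=z_0\}\le C/n\qquad\text{for all }z_0\in\Z_n .
\end{equation}
For $\alpha\in(0,1)$ let $\omega(z)=e^{-\alpha\operatorname{dist}(z,z_0)}$ on $\Z_n$. Its mean $\bar\omega$ is at most $C/(\alpha n)$. Choose $\phi$ on $\Z_n$ with $\phi(z+1)-\phi(z)=\omega(z)-\bar\omega$, and regard it as a function of $u_d$. Then
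\[
\A\phi(u)\ge(m_d-C\eps-C\alpha)\,\omega(u_d)-C\bar\omega\ge\tfrac12\omega(u_d)-C\bar\omega
\]
if $\alpha$ is a small constant. Since $\nu^*\A\phi=0$, the claim follows.

By~\eqref{eq:slab} and~\eqref{eq:sob} with $j=d-1$, we have $\|H_t\nu\|\le Cn^{-1}(t^{-1/2}+n^{-1})^{d-1}$. Lemma~\ref{lem:cancel}(i) concludes the proof.
\end{proof}

\begin{lemma}[A trap]\label{lem:trap}
If $r\ge1$ and $\ell$ exceeds a suitable constant, there are weights with $\|w-\1\|\le\eps$ and $\|\nu\|_2^2\ge c\,\ell^r/N$.
\end{lemma}
\begin{proof}
Fix a smooth odd function $\eta$ with $\eta=1$ on $[1,\infty)$ and $0<\eta'\le2$ on $(-1,1)$. Let $L\ge1$ and $\ell\ge2L+2$. Let $\phi$ be an even $\ell$-periodic function with
\[
\phi'(y)=\eta(y/L)\,\eta(\ell/2-y)\qquad\text{for }0\le y\le\ell/2 .
\]
It is smooth, and its first three derivatives are bounded independently of $L$ and $\ell$. Apply Proposition~\ref{prop:drift} with $b=-\kappa\phi'$, which is $1$-Lipschitz.

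For $|y|\le L$ we have $b\phi'+\sigma_i\phi''\le2\sigma_i/L$. For $L<|y|\le\ell/2$, writing $z=\ell/2-|y|$, we have
\[
b\phi'+\sigma_i\phi''=-\kappa\eta(z)^2-\sigma_i\eta'(z)\le-c_0,
\]
where $c_0>0$ does not depend on $L$. Averaging~\eqref{eq:gen} with respect to $\nu$ gives
\[
c_0\,\nu\{|Y_i|>L\}\le2\sigma_i/L+C\eps .
\]
We fix $L$ large and $\eps_0$ small, so that $\nu\{|Y_i|>L\}\le1/(2d)$ for every $i\le r$. The set on which $|Y_i|\le L$ for all $i\le r$ then has mass at least $1/2$. It has at most $CN\ell^{-r}$ nodes, and the Cauchy--Schwarz inequality gives the result.
\end{proof}

\begin{theorem}[Worst-case error]\label{th:error}
Fix a finite generating set $S\subset\Z^d\setminus\{0\}$, the parameter $q\in(0,1)$ and, for the CBGA, $p\in(0,1)$. There are positive constants $\eps_0,n_0,c,C$ such that, for both algorithms, all $n\ge n_0$ and all $0\le\eps\le\eps_0$,
\[
c\,\frac{(1+\eps^2n)^r}{N}\le\beta_n(\eps)\le C\,\frac{(1+\eps^2n)^r}{N}.
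\]
\end{theorem}
\begin{proof}
The upper bound follows from Lemmas~\ref{lem:msa} and~\ref{lem:max}. If $r\ge1$ and $\ell$ exceeds a large constant, Lemmas~\ref{lem:msa} and~\ref{lem:trap} give weights with $\trace B\ge(c\ell^r-1)/N\ge c\ell^r/(2N)$. Otherwise $(1+\ell)^r$ is bounded, and equal probabilities give $\trace B\ge q^2/N$.
\end{proof}

For a fixed $\eps\in(0,\eps_0]$, the worst-case error thus decays as $1/N$ if $S=-S$, and as $N^{-1/d}$ if $m\ne0$. It does not decay in the remaining case. If instead $\eps\to0$ as $n\to\infty$, both algorithms are asymptotically unbiased for every $S$.

\begin{example}[Rings]
For $S=\{-1,1\}$ and for $S=\{-1,2\}$ we have $\beta_n(\eps)=\Theta(1/N)$. For $S=\{-2,-1,3\}$ we have $\beta_n(\eps)=\Theta(1/N+\eps^2)$. In this case Lemma~\ref{lem:dir} can be checked by hand, since $V(\pi)=-4$ and $V(2\pi/3)=9/2$.
\end{example}

\begin{example}[Grids]
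On the one-way square grid, $S=\{(1,0),(0,1)\}$, we have $\beta_n(\eps)=\Theta(1/N+\eps^2/\sqrt N)$. Adding the generator $(-1,-1)$ gives $\beta_n(\eps)=\Theta(1/N+\eps^4)$. Additional links can therefore destroy worst-case unbiasedness.
\end{example}

\begin{remark}[Role of the Cayley structure]
On other balanced graphs the effect of a mismatch can be of first order. Consider the BGA on a chain of triangles, with nodes $u_0,\dots,u_k$ and $v_1,\dots,v_k$, where $u_{j-1}$ hears $u_j$, $u_j$ hears $v_j$, and $v_j$ hears $u_{j-1}$. Give all the $u_j$ the same probability, and all the $v_j$ that probability times $1+\eps$. The stationary flow is constant along each triangle, so $\bar\rho(v_j)=\bar\rho(u_{j-1})=(1+\eps)\bar\rho(u_j)$. Hence $\trace B\ge\|\bar\rho\|_2^2-1/N\ge c\eps-1/N$.
\end{remark}

\section{Rate of convergence}\label{sec:rate}
The upper bound on the convergence time comes from the following estimate.

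\begin{lemma}[Spread of the invariant vector]\label{lem:ratio}
For all weights with $\|w-\1\|\le\eps$, we have $\max\nu/\min\nu\le Ce^{C\ell}$. If $r=0$, then $\max\nu/\min\nu\le C$.
\end{lemma}
\begin{proof}
For $U\subset\V$, let $\partial U$ be the set of pairs $(u,s)$ with $u\notin U$ and $u+s\in U$. The same number of pairs leave $U$. In the standard grid, a non-empty set of $v\le N/2$ nodes has at least $cv^{1-1/d}$ boundary edges~\cite{BL91}. Each basis vector is a fixed sum of elements of $\pm S$, so
\begin{equation}\label{eq:iso}
|\partial U|\ge c\min\{|U|,N-|U|\}^{1-1/d}\qquad\text{for }\emptyset\ne U\ne\V .
\end{equation}

Take $\mu$ from Lemma~\ref{lem:cancel}(ii). For $t>0$ let $U(t)=\{\nu\ge t\mu\}$ and $\phi=t\mu-\nu$. The sum of $\A^*\phi$ over $U(t)$ equals the sum of $\phi(u)w(u+s)$ over the entering pairs, minus the same sum over the leaving pairs. As $\phi\le0$ on $U(t)$,
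\[
\sum_{(u,s)\in\partial U(t)}\phi(u)w(u+s)\le\sum_{u\in U(t)}\A^*\phi(u)
=t\sum_s\sum_{u\in U(t)}\nabla_s\Gamma_s(u)\le C\delta t\,|\partial U(t)| .
\]
The terms on the left are positive. Hence, for some constant $C_1$, at least half of the entering pairs have $u\in U((1-C_1\delta)t)$. It follows that
\[
\big|U((1-C_1\delta)t)\big|\ge|U(t)|+\frac{|\partial U(t)|}{2|S|}.
\]
Iterate this, starting from $t=\max(\nu/\mu)$. By~\eqref{eq:iso}, $|U|^{1/d}$ grows by at least a constant at each step while $|U|\le N/2$. After that, $(N-|U|)^{1/d}$ decreases by at least a constant at each step until it is zero. So $U=\V$ after at most $Cn$ steps, and $\min(\nu/\mu)\ge(1-C_1\delta)^{Cn}\max(\nu/\mu)$. This proves the first claim.

If $S=-S$, then $\nu$ is proportional to $w$. There remains the case $d=1$, $m\ge1$, where $\max\nu\le C/n$ by Lemma~\ref{lem:max}. Fix $z\in\Z_n$, and let $\phi(u)\in\{0,\dots,n-1\}$ be the residue of $u-z$. Let $W$ be the set of nodes within distance $\max_s|s|$ of $z$. Then $\A\phi\ge1/2$ outside $W$, and $\A\phi\ge-Cn$ on $W$. Since $\nu^*\A\phi=0$, we get $\nu(W)\ge c/n$.

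As $S$ generates $\Z$ and has a positive element, every large integer is a sum of elements of $S$. Hence, for some constant integer $L$, the node $z+L$ is reached from each node of $W$ in a bounded number of steps. Invariance gives $\nu(u+s)\ge c\nu(u)$, so $\nu(z+L)\ge c/n$. Since $z$ is arbitrary, $\min\nu\ge c/n$.
\end{proof}

For the lower bound we shall build two traps. As $G$ is not normal, a slow passage between them does not by itself give a correspondingly small eigenvalue. We obtain one by comparing traces, which requires a bound on the number of slow modes. For $U\subseteq\V$, let $G_U$ be the principal submatrix of $G$ on $U$, and let $M_U=\exp(G_U/\delta^2)$.

\begin{lemma}[Few slow modes]\label{lem:modes}
If $\|w-\1\|\le\eps$ and $\ell\ge1$, then for every $U\subseteq\V$ the eigenvalues $\zeta$ of $M_U$, counted with multiplicity, satisfy $\sum|\zeta|\le C\ell^d$.
\end{lemma}
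\begin{proof}
Use the inner product with weights $\mu/a$, which are bounded above and below. For real $\phi$ we have $2\phi\A\phi=\A(\phi^2)-\sum_sw(\cdot+s)(\nabla_s\phi)^2$. By Lemma~\ref{lem:cancel}(ii),
\begin{align*}
2\langle\phi,G\phi\rangle
&=\sum_{s,u}\Gamma_s(u)\nabla_{-s}(\phi^2)(u)-\sum_{s,u}\mu(u)w(u+s)(\nabla_s\phi(u))^2\\
&\le\sum_s\big(C\delta\|\phi\|_2\|\nabla_s\phi\|_2-c\|\nabla_s\phi\|_2^2\big)
\le C\delta^2\|\phi\|_2^2-c\sum_s\|\nabla_s\phi\|_2^2 .
\end{align*}
Let $\tilde G$ be the self-adjoint part of $G$ for this inner product. By the min-max principle,
\[
\trace\exp(\tilde G/\delta^2)\le C\sum_{k\in\frac{2\pi}n\Z^d}e^{-c|k|^2/\delta^2}\le C\ell^d .
\]
A Schur triangularization of $G_U$ provides orthonormal complex vectors $\phi_j$, supported on $U$, such that the eigenvalues of $G_U$ have real parts $\langle\phi_j,\tilde G\phi_j\rangle$. By Jensen's inequality,
\[
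\sum|\zeta|=\sum_je^{\langle\phi_j,\tilde G\phi_j\rangle/\delta^2}
\le\sum_j\langle\phi_j,e^{\tilde G/\delta^2}\phi_j\rangle\le\trace\exp(\tilde G/\delta^2).\qedhere
\]
\end{proof}

\begin{theorem}[Worst-case convergence time]\label{th:rate}
In the setting of Theorem~\ref{th:error}, there are positive constants $\eps_0,n_0,c,C$ such that the following holds for both algorithms, all $n\ge n_0$ and all $0\le\eps\le\eps_0$. If $r=0$, then $cn^2\le\tau_n(\eps)\le Cn^2$. If $r\ge1$, then
\[
c\,n^2e^{c\eps^2n}\le\tau_n(\eps)\le C\,n^2e^{C\eps^2n}.
\]
\end{theorem}
\begin{proof}
The upper bounds follow from Lemmas~\ref{lem:msa} and~\ref{lem:ratio}. Equal probabilities give $\tau\ge cn^2$. We may therefore assume that $r\ge1$ and that $\ell$ exceeds a large constant.

\emph{Two traps.} Write $\vartheta=4\pi y/\ell$, and apply Proposition~\ref{prop:drift} with $b(y)=-\kappa\sin\vartheta$. Let
\[
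\phi(y)=\exp(-\alpha\ell\cos\vartheta),\qquad \alpha=\frac{\kappa}{8\pi\sigma_1},\qquad \Phi=\phi\circ Y_1 .
\]
Within distance $1$ of $y$, the first three derivatives of $\phi$ are $O(\phi(y))$. Thus~\eqref{eq:gen} gives, with $y=Y_1(u)$,
\begin{equation}\label{eq:lyap}
\A\Phi(u)\le\delta^2\Big(-\frac{\kappa^2}{4\sigma_1}\sin^2\vartheta+\frac C\ell+C\eps\Big)\Phi(u).
\end{equation}
The set $U=\{\Phi<1\}=\{\cos\vartheta>0\}$ is the union of two non-empty sets, on which $Y_1$ is within $\ell/8$ of $0$ and of $\ell/2$ respectively. No edge joins them, so $G_U$ is block diagonal with two blocks.

Let $\Psi=\max\{1-\Phi,0\}$. Since $\Psi\ge1-\Phi$ with equality on $U$, we have $G_U\Psi=G\Psi\ge-G\Phi$ on $U$. Where $0<\cos\vartheta\le1/2$, the right side of~\eqref{eq:lyap} is negative. Where $\cos\vartheta>1/2$, we have $\Phi\le e^{-\alpha\ell/2}$ and $\Psi\ge1/2$. Hence
\[
G_U\Psi\ge-\eta\delta^2\Psi\quad\text{on }U,\qquad\text{with }\eta=Ce^{-\alpha\ell/2}.
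\]
Each block has non-negative off-diagonal entries and non-positive row sums. By the Perron--Frobenius theorem, each has a real eigenvalue in $[-\eta\delta^2,0]$. So the substochastic matrix $M_U$ has two eigenvalues in $[e^{-\eta},1]$, counted with multiplicity.

\emph{Comparison of traces.} The powers of $M_U$ are transition matrices of the walk killed on leaving $U$. Therefore $\trace M_U^j\le\trace M_\V^j$ for all $j\ge1$. Multiply by $z^j$, where $z=e^{-2\eta}$, and sum over $j$:
\[
\sum_{\zeta\in\operatorname{spec}M_U}\Re\frac{z\zeta}{1-z\zeta}
\le\sum_{\zeta\in\operatorname{spec}M_\V}\Re\frac{z\zeta}{1-z\zeta}.
\]
On the left, two terms are at least $1/(e^{3\eta}-1)\ge\frac1{3\eta}-\frac12$, and every other term is at least $-|\zeta|$. On the right, the simple eigenvalue $1$ contributes $1/(e^{2\eta}-1)\le\frac1{2\eta}$. Every other eigenvalue has $|\zeta|\le e^{-\gamma/\delta^2}$, and contributes at most $|\zeta|/(1-|\zeta|)\le|\zeta|(1+\delta^2/\gamma)$. By Lemma~\ref{lem:modes},
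\[
\frac1{6\eta}\le C\ell^d\Big(1+\frac{\delta^2}\gamma\Big).
\]
Since $\delta^{-2}=n^2\ell^{-2}$ and $\ell$ is large,
\[
\frac1\gamma\ge c\,n^2\ell^{-d-2}e^{\alpha\ell/2}\ge c\,n^2e^{\alpha\ell/4}.
\]
Lemma~\ref{lem:msa} concludes the proof.
\end{proof}

\begin{remark}[Tolerance]
Let $r\ge1$, and let $\eps\le\eps_0$ depend on $n$. By Theorems~\ref{th:error} and~\ref{th:rate}, the three conditions $\beta_n(\eps)=O(1/N)$, $\tau_n(\eps)=O(n^2)$ and $\eps=O(n^{-1/2})$ are equivalent.
\end{remark}

\begin{remark}[Role of the mixing parameter]
In~\cite{FF10}, speed is exchanged for accuracy by lowering $q$. This does not remove the error produced by Lemma~\ref{lem:trap}, because $\trace B\ge\|\bar\rho\|_2^2-1/N$ and $\bar\rho$ does not depend on $q$.
\end{remark}

\section{Conclusion}\label{sec:concl}
On tori with a fixed generating set, we have determined the worst-case effect of a small mismatch in the broadcasting probabilities, with and without collisions. The orders of magnitude depend only on the dimension, on whether the generating set is symmetric, and on whether its elements sum to zero. The unbiasedness theorems of~\cite{FF10} extend to a small fixed mismatch exactly when $S=-S$ or $\sum s\ne0$. In dimension at least two, a polynomial convergence time survives such a mismatch only when $S=-S$.

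Our lower bounds use designed patterns of probabilities, and we have not analyzed independent random mismatches. We have also not classified the generating sets which tolerate a large bounded ratio between the probabilities. Finally, it would be interesting to know which other vertex-transitive graphs have the first-order cancellation of Lemma~\ref{lem:cancel}.

\end{document}
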